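# Worst-Case Policy Iteration Is at Most Twice as Fast as Value Iteration in Q-learning for Controllable Underactuated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy iteration based Q-learning (PIQL) is usually regarded as a Newton method, and hence as much faster than value iteration based Q-learning (VIQL). We show that this fails in the worst case over admissible initial policies. It fails for every stabilizable linear plant with $\operatorname{rank}B_c=m<\operatorname{rank}[B_c\ \ A_cB_c]$, all positive definite quadratic weights, and every small sampling interval $\Delta t$. Let $\rho$ be the squared spectral radius of the optimal sampled closed loop, which bounds the asymptotic rate of VIQL. For each $k$ and each $\chi>2$, there is a smooth stabilizing policy, arbitrarily close to the optimal one, from which $k$ steps of PIQL leave at least a constant multiple of $\rho^{\chi k}$ of the initial error. The constant is independent of $k$ and $\Delta t$. Both algorithms therefore need $\Theta(\Delta t^{-1}\log(1/a))$ steps in the worst case to reach a small accuracy $a$, and PIQL asymptotically saves at most half of them. For nonlinear plants with such a linearization, a single continuous initial policy gives the same lower bound on the relative error for all $k$. The initial policies are nonlinear, and their derivatives are not uniformly bounded.

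**Index Terms**—Q-learning; policy iteration; value iteration; convergence rate; sampled-data optimal control.

## I. Introduction

Q-learning [1] computes an optimal policy from observed transitions and costs. Luo, Liu and Huang [2] extended it to nonlinear continuous-time systems by applying each action over an interval $\Delta t$. They proposed a policy iteration version (PIQL) and a value iteration version (VIQL). In their linear example PIQL stopped after 5 iterations and VIQL after 872. They expected such a gap, on the grounds that policy iteration converges quadratically and value iteration only linearly. This matters especially in continuous time, where the number of VIQL steps grows like $1/\Delta t$.

The expectation has a long history. For the linear quadratic regulator (LQR) with a linear initial policy, Kleinman [3] and Hewer [4] proved quadratic convergence. Puterman and Brumelle [5] identified policy iteration with Newton's method for general Markov decision processes. Their quadratic rate needs a Lipschitz condition on transition operators, which deterministic systems with continuous states generally violate. Superlinear rates for discretized state spaces are proved in [6], [7], and the Newton viewpoint is developed at length in [8].

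Much less is known for deterministic systems with general policies. Policy iteration converges under mild assumptions and is no slower than value iteration [9], [10]. For schemes with artificial viscosity, the proved geometric rates deteriorate under mesh refinement [11], [12], although experiments can look quadratic and mesh independent [13]. Known lower bounds, such as [14], [15], concern finite decision processes built for the purpose. To our knowledge, it was not known whether PIQL has a guaranteed advantage on a fixed regular plant that grows as $\Delta t\to0$.

We show that it has none, on a large class of plants.

1. On every LQR problem satisfying the rank condition above, $k$ steps of PIQL can leave an error of order $\rho^{\chi k}$, for any $\chi>2$ (Theorem 2). The initial policy is smooth and arbitrarily close to the optimal one. The result holds for every tie-breaking rule.
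2. On these problems, the worst-case iteration counts of PIQL and VIQL have the same order. Their asymptotic ratio is at most two (Theorem 3).
3. On nonlinear problems with such a linearization, an arbitrarily small continuous change of a locally optimal policy prevents superlinear convergence of the relative error (Theorem 4).

The rank condition holds for every controllable plant with fewer independent inputs than states. Fully actuated plants are not covered. The results concern exact policy evaluation and rapidly oscillating initial policies, so they do not conflict with [3], [4].

The proof builds the iterates backward, using the low-order digits of one state coordinate as a memory. Hiding information in an arbitrarily small change of a real input is a known device in decentralized control [16]. Here the greedy step itself has to be made to write and read this memory.

Section II states the problem. Section III proves the lower bound for PIQL, and Section IV compares it with VIQL. Section V treats nonlinear systems, Section VI gives examples, and Section VII concludes.

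*Notation*: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. For $P>0$, $\|\cdot\|_P$ is the matrix norm induced by $(x^TPx)^{1/2}$. We write $t_+=\max\{t,0\}$ and $\iota=[1\ 0\ \cdots\ 0]^T\in\mathbb R^m$. The constants $C$, and those implied by $\asymp$, depend only on the plant and the weights.

## II. Problem Description

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$
where $f$ is Lipschitz and $f(0,0)=0$. The running cost is $S(x)+W(u)$, with $S$ and $W$ continuous and positive definite. If the input $\mu$ is held for a time $\Delta t$ from the state $x$, we observe
$$F(x,\mu)=x(\Delta t),\qquad \ell(x,\mu)=\int_0^{\Delta t}\big(S(x(t))+W(\mu)\big)dt .$$
The cost function and Q-function of a policy $u$ are
$$V_u(x)=\sum_{j\ge0}\ell(x_j,u(x_j)),\qquad Q_u(x,\mu)=\ell(x,\mu)+V_u(F(x,\mu)),$$
where $x_0=x$ and $x_{j+1}=F(x_j,u(x_j))$. Thus $Q_u$ solves the policy evaluation equation of [2] with held inputs.

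**Definition 1.** A policy is *admissible* on a neighborhood $\mathcal X$ of the origin if it is continuous, vanishes at $0$, asymptotically stabilizes the sampled system on $\mathcal X$, and has finite cost there. $\square$

Let $V^*=\inf_uV_u$. This is the sampled optimum, so our errors contain no discretization bias. The relative error of $V$ is
$$E(V)=\sup_{x\in\mathcal X\setminus\{0\}}\frac{V(x)-V^*(x)}{V^*(x)} .$$

Until Section V we study the LQR problem
$$f=A_cx+B_cu,\quad S=x^TS_cx,\quad W=u^TW_cu,\quad \mathcal X=\mathbb R^n,\quad\mathcal U=\mathbb R^m .$$

**Assumption 1.** The pair $(A_c,B_c)$ is stabilizable, $S_c>0$, $W_c>0$, and
$$\operatorname{rank}B_c=m<\operatorname{rank}[B_c\ \ A_cB_c].$$

Let $K$ be the optimal sampled gain. We denote by $\mathfrak U_\varepsilon$ the set of continuous policies with $|u(x)-Kx|\le\varepsilon|x|$ for all $x$.

## III. Policy I# teration Based Q-learning

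### A. The Algorithm and Its Normal Form

---
**Algorithm 1.** PIQL with tolerance $\xi(x)\ge0$

- *Step 1:* Choose an admissible policy $u^{(0)}$ and set $i=0$.
- *Step 2:* (**Policy evaluation**) Compute $V^{(i)}=V_{u^{(i)}}$ and $Q^{(i)}=Q_{u^{(i)}}$.
- *Step 3:* (**Policy improvement**) Choose any $u^{(i+1)}$ with
$$Q^{(i)}(x,u^{(i+1)}(x))\le\min\Big\{V^{(i)}(x),\ \inf_\mu Q^{(i)}(x,\mu)+\xi(x)\Big\}.\tag{2}$$
- *Step 4:* Increase $i$ by one and return to Step 2.
---

**Remark 1.** The algorithm of [2] is the case $\xi=0$. We allow a tolerance because $Q^{(i)}$ may be discontinuous, so its infimum may not be attained. Runs always exist if $\xi(x)>0$ for $x\neq0$. Our lower bounds cover all runs with a sufficiently small tolerance, including all exact runs. $\square$

Iterating (2) along a trajectory of $u^{(i+1)}$ gives the usual inequalities
$$V^*(x)\le V^{(i+1)}(x)\le Q^{(i)}(x,u^{(i+1)}(x))\le V^{(i)}(x).\tag{3}$$

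**Lemma 1.** *Under Assumption 1 there are $\Delta_0,\varepsilon_0>0$ such that the following hold for $0<\Delta t\le\Delta_0$.*

1. *$V^*(x)=x^TPx$. There is an invertible matrix $\Gamma$ such that, for $\mu=Kx+\Gamma\delta$,*
$$F(x,\mu)=Ax+B\delta,\qquad \ell(x,\mu)+V^*(F(x,\mu))-V^*(x)=|\delta|^2.\tag{4}$$
2. *$A$ is invertible, $B$ is injective, and some $d\in\mathbb R^n$ satisfies $d^TB=0$ and $d^TAB=\iota^T$.*
3. *Let $r$ be the spectral radius of $A$, and put $\rho=r^2$, $\lambda=-\ln r$. Then*
$$\lambda\asymp\Delta t,\quad \|B\|\asymp\|\Gamma\|^{-1}\asymp\Delta t^{1/2},\quad \|P^{\pm1}\|\asymp1,\quad \|A\|_P^2\le1-\Delta t/C .$$
4. *If $\varepsilon\le\varepsilon_0$, every $u\in\mathfrak U_\varepsilon$ is admissible, satisfies $|\delta|^2\le\ell/4$, and has $E(V_u)\le C\varepsilon^2$.*

**Proof.** Up to coefficients of order $\Delta t^2$, we have $F=x+\Delta t(A_cx+B_c\mu)$ and $\ell=\Delta t(x^TS_cx+\mu^TW_c\mu)$. The discrete Riccati equation divided by $\Delta t$ therefore extends smoothly to $\Delta t=0$, where it is the continuous Riccati equation. Its derivative at the stabilizing solution $P_c$, with gain $K_c$, is an invertible Lyapunov operator. The implicit function theorem gives $P=P_c+O(\Delta t)$, $K=K_c+O(\Delta t)$ and
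$$A=I+\Delta t(A_c+B_cK_c)+O(\Delta t^2).$$

Completing the square gives (4) with $\Gamma=G^{-1/2}O$. Here $G=\Delta tW_c+O(\Delta t^2)$, and $O$ is any orthogonal matrix. Trajectories of finite cost tend to zero, so (4) verifies that $V^*=x^TPx$. These expansions also give part 3.

Rank is lower semicontinuous, so $\operatorname{rank}B=m<\operatorname{rank}[B\ \ AB]$ for small $\Delta t$. Hence some $d$ has $d^TB=0\ne d^TAB$. Scaling $d$ and choosing $O$ gives part 2.

For $u\in\mathfrak U_\varepsilon$ we have $|\delta|^2\le C\varepsilon^2\ell$. By (4), $V^*$ is then a Lyapunov function and $(1-C\varepsilon^2)V_u\le V^*$. $\square$

Write $[x,\delta]=Ax+B\delta$. By (4), the error $e=V_u-V^*$ is the sum of $|\delta|^2$ along the trajectory. Policy improvement minimizes $|\delta|^2+e([x,\delta])$. Define
$$z(x)=d^Tx,\qquad y(x)=d^TAx,\qquad q(x)=(B^TB)^{-1}B^Tx .$$
Then
$$z([x,\delta])=y(x),\qquad y([x,\delta])=y(Ax)+\iota^T\delta,\qquad q([x,\delta])=q(Ax)+\delta.\tag{5}$$
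The input can set $y$. One step later the same number reappears as $z$, which the input cannot change. This provides the memory.

### B. Theoretical Analysis

Fix $0<s\le1/10$ and $0<\gamma\le s^2/(10\sqrt m)$, and put $\chi=2+5s$. Let $w\in\mathbb C^n$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $r$. Define
$$R=\frac{\|B\|}{\gamma\lambda},\qquad \tau(x)=\Big(\frac1\lambda\ln\frac{|w^*x|}{R}\Big)_+,\qquad \beta_p(x)=(\tau(x)-p)_+ .$$
The function $\tau$ is Lipschitz with constant $1/(R\lambda)$. It acts as a clock:
$$\tau(Ax)=(\tau(x)-1)_+,\qquad|\tau(x+B\delta)-\tau(x)|\le\gamma|\delta|.\tag{6}$$

Let
$$\Omega=\{x:x^TPx\le R_1^2\},\qquad N=\lceil2\max\nolimits_\Omega\tau\rceil+2,\qquad D=3\sqrt N .$$
We have $N=O(\ln R_1)$ and $\|A\|_P<1$. Hence, for all large $R_1$, the set $\Omega$ contains the unit ball about $[x,\delta]$ whenever $x\in\Omega$ and $|\delta|\le D$. Fix any such $R_1$.

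Call $t\ge0$ *light* at $x$ if
$$t^2\le\tau(x)-\tau([x,t\iota]).$$
By (6), zero is light, and every light $t$ is at most $1+\gamma$. If $\tau(x)\ge1$, then $t^2+\tau([x,t\iota])-\tau(x)$ is negative on $[0,\frac12]$ and strictly increasing afterward. In that case the light numbers form an interval $[0,t_1(x)]$, where $t_1\ge\frac12$ is continuous in $x$.

**Definition 2.** For $p\ge2$, the class $\mathcal F_p$ consists of the continuous $\Phi:\mathbb R^n\to\mathbb R$ with $\beta_{p+2}\le\Phi\le\beta_p$ such that every $x\in\Omega$ has a light $t$ with
$$t^2+\Phi([x,t\iota])\le\Phi(x).\qquad\square\tag{7}$$

Taking $t=0$ shows that $\beta_p\in\mathcal F_p$. Put
$$T\Phi(x)=\min_\delta\{|\delta|^2+\Phi([x,\delta])\}.$$
Call $\delta$ *$\eta$-greedy* for $\Phi$ at $x$ if it attains this minimum within $\eta$. For $\Phi\in\mathcal F_p$ we have $T\Phi\le\Phi$ on $\Omega$. Comparison with $\delta=0$ shows that every $1$-greedy $\delta$ has $|\delta|^2\le3+\gamma|\delta|$, so $|\delta|\le2$.

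The next definition allows small errors in the model. These will be used in Section V. We always take $\nu\le\min\{1,R\lambda/4\}$.

**Definition 3.** A *$\nu$-policy* is a triple $(\delta,X,e)$ of maps on $\Omega$, with $|\delta|\le D$, such that
$$|X(x)-[x,\delta(x)]|\le\nu,\qquad \big|e(x)-|\delta(x)|^2-e(X(x))\big|\le\nu,$$
and $|e(x)|\le\nu$ when $\tau(x)\le1$.

A $\nu$-policy $(\delta^+,X^+,e^+)$ *$\nu$-improves* it if the following holds. For all $x\in\Omega$ and $|v|\le3$, some $x'$ within $\nu$ of $[x,v]$ satisfies
$$|\delta^+(x)|^2+e(X^+(x))\le|v|^2+e(x')+\nu .$$

The function $e$ *$(\eta,\nu)$-imitates* $\Phi$ if

- (i) $e\ge\Phi-\eta$ on $\Omega$;
- (ii) each $x\in\Omega$ has a $v$ with $|v|\le3$ such that $|v|^2+e(x')\le T\Phi(x)+\eta$ for all $x'$ within $\nu$ of $[x,v]$. $\square$

If a $\nu$-policy has $|\delta|\le3$, then $\tau$ falls by at least $\frac12$ per step while $\tau>1$. Every orbit of $X$ thus reaches $\{\tau\le1\}$ within $N$ steps. Up to an error $(N+1)\nu$, the value of $e$ is the sum of $|\delta|^2$ until that time.

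The main lemma reverses one step of policy iteration at a price of $\chi$ clock units.

**Lemma 2.** *Let $\Phi\in\mathcal F_p$, $p'=p-\chi\ge2$ and $\eta>0$. There are $\Phi'\in\mathcal F_{p'}$ and $\eta'>0$ with the following property. If $(\delta,X,e)$ is an $\eta'$-policy and $\delta(x)$ is $\eta'$-greedy for $\Phi'$ at every $x\in\Omega$, then $e$ $(\eta,\eta')$-imitates $\Phi$.*

**Proof.** Each trajectory will carry a budget in the digits of $y$, and $\Phi'$ will make it spend that budget.

*1) Budgets and codes.* Put $p_1=p-1-s$, so that $p'=p_1-1-4s$. Let
$$\mathcal B=\{(x,b):x\in\Omega,\ \Phi(x)\le b\le\beta_{p_1}(x)\}.$$
A *plan* for $(x,b)\in\mathcal B$ is a light $t$ with $([x,t\iota],b-t^2)\in\mathcal B$.

Every pair has a plan. The number $t_0$ given by (7) is one, unless $b-t_0^2>\beta_{p_1}([x,t_0\iota])$. In that case continuity gives $t>t_0$ with $b-t^2=\beta_{p_1}([x,t\iota])$. This $t$ is light, since
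$$0<t^2\le\beta_{p_1}(x)-\beta_{p_1}([x,t\iota]).$$

Every plan satisfies
$$t^2+\beta_{p_1}([x,t\iota])\le\beta_{p_1}(x).\tag{8}$$
This follows from lightness if $\tau([x,t\iota])\ge p_1$, and from $t^2\le b$ otherwise.

Define a lattice and a cube of *codes* by
$$\mathcal L=2(1+s)\mathbb Z\times(sm^{-1/2}\mathbb Z)^{m-1},\qquad\mathcal K=[0,3]^m\times[0,N].$$
Let $\mathcal V$ be the set of triples $(x,b,c)$, with $(x,b)\in\mathcal B$ and $c=(\theta,b')\in\mathcal K$, such that some plan $t$ satisfies
$$q([x,t\iota])\in\theta+\mathcal L,\qquad b'=b-t^2 .$$
The set $\mathcal V$ is compact, and every pair in $\mathcal B$ extends to a triple in $\mathcal V$.

For arbitrary $x$, $\delta$ and $c=(\theta,b')$, write $x'=[x,\delta]$ and define the next budget
$$g(x,\delta,c)=\min\Big\{\beta_{p_1}(x'),\ \max\{b',\Phi(x'),\Phi(x)-|\delta|^2\}\Big\}.$$
Then $(x',g)\in\mathcal B$ whenever $x'\in\Omega$. Since $\gamma^2/4\le s$, (6) gives $|\delta|^2+\beta_{p_1}(x')\ge\beta_p(x)$. Hence
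$$|\delta|^2+g(x,\delta,c)\ge\Phi(x).\tag{9}$$
If $(x,b,c)\in\mathcal V$ with plan $t$, then
$$g(x,t\iota,c)=b-t^2.\tag{10}$$

*2) Definition of $\Phi'$.* Put
$$\alpha=\frac{\min\{s,\eta\}}{4N},\qquad\psi=\beta_{p_1}+\alpha\tau .$$
Then $\alpha\tau\le\min\{s,\eta\}/8$ on $\Omega$, and $|\psi(x+B\delta)-\psi(x)|\le2\gamma|\delta|$.

Five more parameters are chosen in this order: a small $\zeta$, a number $M\ge\max\{1/\zeta,4/\alpha\}$, a large $M'$, a large $\omega$, and a small $\eta'$. We write $o_\zeta$ for quantities that tend to zero with $\zeta$, uniformly in the state and in the later parameters.

For $x'\in\mathbb R^n$, codes $c=(\theta,b')$ and $c'$, and $l\in\mathcal L$, put
$$\sigma=q(x')-\theta-l,\qquad\hat\delta=-M\sigma,\qquad\hat x=A^{-1}(x'-B\hat\delta).$$
The pair $(\hat x,\hat\delta)$ will recover the previous state and input from $x'$. Define
$$H_l=\psi(x'-B\sigma)+M|\sigma|^2+M'\operatorname{dist}\big((x',g(\hat x,\hat\delta,c),c'),\mathcal V\big),$$
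$$H(x',c,c')=\min\Big\{\beta_{p'}(x'),\ \min_{l\in\mathcal L}H_l\Big\}.$$
Let $H^0(x',c)$ be defined in the same way without the distance term. Locally only finitely many $l$ matter, so both functions are continuous. By part 1,
$$\min_{c'}H(x',c,c')=H^0(x',c)\qquad(x'\in\Omega).$$

Let $\pi:\mathbb R\to\mathcal K$ be a continuous $1$-periodic surjection, that is, a closed Peano curve. The code of a state is $c(x)=\pi(\omega y(x))$. Set
$$\Phi'(x')=H\big(x',\pi(\omega z(x')),\pi(\omega y(x'))\big).$$
By (5), for $x'=[x,\delta]$ we have $\Phi'(x')=H(x',c(x),c(x'))$.

The first code does not depend on $\delta$. The second takes every value as $\iota^T\delta$ runs through an interval of length $1/\omega$. Consequently, for $x\in\Omega$ and $|\delta|\le2$, every closed interval of length $1/\omega$ containing zero contains a $t$ with
$$|\delta+t\iota|^2+\Phi'([x,\delta+t\iota])\le|\delta|^2+H^0([x,\delta],c(x))+\epsilon_\omega.\tag{11}$$
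Here $\epsilon_\omega\to0$ as $\omega\to\infty$, because $H$ is uniformly continuous on compact sets and independent of $\omega$.

*3) Proof that $\Phi'\in\mathcal F_{p'}$.* We have
$$H_l\ge(\psi(x')-1/M)_+\ge\beta_{p'+2}(x'),$$
so the bounds in Definition 2 hold. It remains to check (7) at $x\in\Omega$. If $\Phi'(x)=\beta_{p'}(x)$, take $t=0$.

Otherwise $\tau(x)>2$, and $\Phi'(x)$ equals some $H_l$. Then $\Phi'(x)\ge\psi(x)-\alpha/4$, and the distance in $H_l$ is at most $N/M'$. So some $(\bar x,\bar b,\bar c)\in\mathcal V$, with plan $\bar t$, has $(\bar x,\bar c)$ within $N/M'$ of $(x,c(x))$. At $[\bar x,\bar t\iota]$ one can choose $l$ so that $\sigma=0$. By (6) and (8),
$$\bar t^{\,2}+H^0([\bar x,\bar t\iota],\bar c)\le\bar t^{\,2}+\psi([\bar x,\bar t\iota])\le\psi(\bar x)-\alpha/2 .$$

The function $H^0$ does not depend on $M'$. For large $M'$, the light number $t=\min\{\bar t,t_1(x)\}$ therefore satisfies
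$$t^2+H^0([x,t\iota],c(x))\le\psi(x)-3\alpha/8 .$$
Apply (11) with an interval that keeps the adjusted number in $[0,t_1(x)]$. This gives (7) for $\Phi'$ once $\epsilon_\omega\le\alpha/8$.

*4) Greedy inputs.* Say that $x\in\Omega$ *carries* $b$ if $\operatorname{dist}((x,b,c(x)),\mathcal V)\le\zeta$. Let $(\delta,X,e)$ be as in the lemma. Fix $x$ and write $\delta=\delta(x)$ and $c=c(x)=(\theta,b')$. We claim:

- (a) If $\tau(x)\ge p$, then $X(x)$ carries $g(x,\delta,c)$.
- (b) If $x$ carries $b$ and $\tau(x)\ge p_1$, then $X(x)$ carries $g(x,\delta,c)$, and $|\delta|^2+g(x,\delta,c)=b+o_\zeta$.

For $v=\theta+l-q(Ax)$, with $l\in\mathcal L$, put
$$J(v)=\frac M{M+1}|v|^2+\psi([x,v]).$$
At $x'=[x,\delta]$ we have $\sigma=\delta-v$. Completing the square gives
$$|\delta|^2+H_l=J(v)+\frac{|\delta-\hat\delta|^2}{M+1}+M'\operatorname{dist}(\,\cdot\,,\mathcal V).\tag{12}$$

Every translate of $\mathcal L$ contains a vector with
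$$|v|^2\le(1+s)^2+s^2/4\le1+2.2s.\tag{13}$$
Hence $J$ attains its minimum $J_*$ at some $|v|\le2$. Using the input $Mv/(M+1)$ in (11), we obtain
$$T\Phi'(x)\le J_*+\epsilon_\omega.\tag{14}$$

In case (a), (13) gives
$$J_*\le1+2.2s+(\tau(x)-1-p_1)+2\gamma+s/8\le\tau(x)-p_1+3s .$$
If $x$ carries $b$, take a nearest triple in $\mathcal V$, with plan $\bar t$. One of the vectors $v$ is $v_0=\bar t\iota+o_\zeta$. By (8),
$$J_*\le J(v_0)\le\beta_{p_1}(x)+\min\{s,\eta\}/8+o_\zeta.\tag{15}$$
Thus $J_*\le\tau(x)-p_1+3s$ in case (b) too.

On the other hand, (6) gives
$$|\delta|^2+\beta_{p'}(x')\ge\tau(x)-p_1+4s-\gamma^2/4 .$$
In both cases, (14) therefore forces $\Phi'(x')=H_l$ for some $l$. For this $l$, (12) and (14) give
$$J(v)-J_*+\frac{|\delta-\hat\delta|^2}{M+1}+M'\operatorname{dist}\big((x',g(\hat x,\hat\delta,c),c(x')),\mathcal V\big)\le\eta'+\epsilon_\omega.\tag{16}$$

Note that $\hat x-x=A^{-1}B(\delta-\hat\delta)$. For large $\omega$ and small $\eta'$, it follows that $(x',g(x,\delta,c),c(x'))$ is within $\zeta/2$ of $\mathcal V$. Since $\eta'$ is chosen after $\omega$, replacing $x'$ by $X(x)$ changes this triple by at most $\zeta/2$. This proves (a) and the first assertion of (b).

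For the second assertion, let $l\in\mathcal L\setminus\{0\}$. Since $\bar t\le1+\gamma$,
$$|\bar t\iota+l|^2-\bar t^{\,2}\ge\Big(1-\frac{\bar t}{1+s}\Big)|l|^2\ge0.8s|l|^2 .$$
Also $|l|\ge s/\sqrt m$, so $2\gamma\le0.2s|l|$. For small $\zeta$,
$$J(v_0+l)-J(v_0)\ge0.4s|l|^2-(2\gamma+o_\zeta)|l|\ge\frac{s^3}{10m}.$$
Hence (16) forces $v=v_0$, and also $|\hat\delta|\le3$. Then
$$\delta=v_0-\hat\delta/M=\bar t\iota+o_\zeta .$$
Now (10) and the continuity of $g$ prove (b).

*5) Total costs.* Suppose that $x$ carries $b$. Follow its orbit to the first state $\tilde x$ with $\tau(\tilde x)<p_1$. By (b), $\tilde x$ carries some $\tilde b$, and the cost up to $\tilde x$ is $b-\tilde b+No_\zeta$.

Since $\beta_{p_1}(\tilde x)=0$, we have $\tilde b=o_\zeta$. By (14) and (15),
$$T\Phi'(\tilde x)\le\eta/8+o_\zeta+\epsilon_\omega .$$
All later inputs are $\eta'$-greedy, and $0\le T\Phi'\le\Phi'$. Summing along the orbit bounds the remaining cost by $T\Phi'(\tilde x)$ plus a term that tends to zero with $\eta'$. The parameters can therefore be chosen so that
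$$|e(x)-b|\le\eta/2\quad\text{whenever $x$ carries $b$}.\tag{17}$$

If $\tau(x)\ge p$, then (a), (9) and (17) give $e(x)\ge\Phi(x)-\eta$. If $\tau(x)<p$, then $\Phi(x)=0$ and $e(x)\ge-(N+1)\eta'$. This proves condition (i) of Definition 3.

For (ii), let $v$ attain $T\Phi(x)$ and put $\bar x=[x,v]$. Choose $\bar c$ with $(\bar x,\Phi(\bar x),\bar c)\in\mathcal V$. Some $t\in[0,1/\omega]$ has $c([x,v+t\iota])=\bar c$. For large $\omega$ and small $\eta'$, every point within $\eta'$ of $[x,v+t\iota]$ carries $\Phi(\bar x)$. By (17), the input $v+t\iota$ satisfies (ii). $\square$

Greedy policies for $\Phi'$ may be discontinuous. The initial policy therefore needs a separate construction.

**Lemma 3.** *Let $\Phi\in\mathcal F_2$ and $\eta>0$. There are $\nu>0$ and a $C^\infty$ map $\delta_*$, with $|\delta_*|\le2$ and compact support in $\{\tau>1\}$, such that the following holds. For every $\nu$-policy $(\delta,X,e)$ with $|\delta-\delta_*|\le\nu$ on $\Omega$, the function $e$ $(\eta,\nu)$-imitates $\Phi$.*

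**Proof.** Put $h(x,t)=t^2+\Phi([x,t\iota])-\Phi(x)$. For $x\in\Omega$, let $t^*(x)$ be the largest $t\ge0$ with $h(x,t)\le0$. It exists by (7). We have $h(x,t^*)=0$, and $h(x,t)\ge0$ for $t\ge t^*$. The bounds on $\Phi$ give $t^*\le2$, and $t^*=0$ where $\tau\le2$.

The vectors $A^jB\iota$, $0\le j\le N$, are nonzero. Tile $\mathbb R^n$ by a grid of cubes of small diameter $\varrho$, with no face parallel to any of these vectors. For each cube within $\varrho$ of $\Omega$, choose a point of $\Omega$ within $\varrho$ of that cube, and assign to the cube the value of $t^*$ at that point. Assign zero to all other cubes.

Convolve this step function with a nonnegative mollifier of radius $\kappa\le\varrho$. Call the result $t_\kappa$, and put $\delta_*=t_\kappa\iota$. For small $\varrho$ it has the stated support.

Let $\zeta=\eta/(2N+2)$. At $x\in\Omega$, the number $t_\kappa(x)$ is an average of values of $t^*$ at points within $3\varrho$ of $x$. It is at least the smallest of them. For small $\varrho$, uniform continuity of $h$ gives
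$$h(x,t_\kappa(x))\ge-\zeta .$$
If $x$ is farther than $\kappa$ from all faces, it also gives $h(x,t_\kappa(x))\le\zeta$.

The exact orbit $x_{j+1}=[x_j,\delta_*(x_j)]$ has $\tau(x_N)=0$. Its total cost is the continuous function
$$e_*(x)=\Phi(x)+\sum_{j<N}h(x_j,t_\kappa(x_j)).$$
Hence $e_*\ge\Phi-N\zeta$ on $\Omega$. Moreover, $e_*\le\Phi+N\zeta$ at points whose orbits stay farther than $\kappa$ from the faces.

Let $v$ attain $T\Phi(x)$, and consider the points $[x,v+t\iota]$ with $0\le t\le\varrho$. Under the unsmoothed policy, their $j$th iterates have the form
$$A^j[x,v]+tA^jB\iota+\bar v,$$
where $\bar v$ belongs to a finite set independent of $x$ and $\kappa$. By the choice of the grid, the values of $t$ for which one of the first $N$ iterates is within $\kappa$ of a face have measure $O(\kappa)$, uniformly in $x$.

For small $\kappa$, some $t$ avoids this set, and its smoothed and unsmoothed orbits coincide. If $\varrho$ was chosen small enough, then
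$$|v+t\iota|^2+e_*([x,v+t\iota])\le T\Phi(x)+(N+1)\zeta=T\Phi(x)+\eta/2 .$$

Finally, as $\nu\to0$, the first $N$ steps of any $\nu$-policy in the statement approach those of $\delta_*$ uniformly. Thus $e\to e_*$ uniformly on $\Omega$. Uniform continuity of $e_*$ completes the proof. $\square$

**Theorem 1.** *For every integer $k\ge0$ and every $\eta>0$, there are $\nu>0$ and a $C^\infty$ map $\delta_*$, with $|\delta_*|\le2$ and compact support in $\{\tau>1\}$, such that the following holds. Let $(\delta_i,X_i,e_i)$, $0\le i\le k$, be $\nu$-policies, each of which $\nu$-improves its predecessor. If $|\delta_0-\delta_*|\le\nu$ on $\Omega$, then*
$$e_k\ge\beta_{2+\chi k}-\eta\quad\text{on }\Omega.\tag{18}$$

**Proof.** Put $\Phi_k=\beta_{2+\chi k}$ and $\eta_k=\eta$. For $i=k,\dots,1$, apply Lemma 2 to $(\Phi_i,\eta_i)$. This gives $\Phi_{i-1}\in\mathcal F_{2+\chi(i-1)}$ and $\eta_i'$. Put $\eta_{i-1}=\eta_i'/3$. Finally, apply Lemma 3 to $(\Phi_0,\eta_0)$ to get $\delta_*$ and a radius $\eta_0'$.

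Take $\nu\le\min_i\eta_i'$. We show by induction that $e_i$ $(\eta_i,\eta_i')$-imitates $\Phi_i$. Lemma 3 gives this for $i=0$. If it holds for $i$, then Definition 3 gives
$$|\delta_{i+1}(x)|^2+\Phi_i(X_{i+1}(x))\le|\delta_{i+1}(x)|^2+e_i(X_{i+1}(x))+\eta_i\le T\Phi_i(x)+2\eta_i+\nu .$$
The finitely many functions $\Phi_i$ are uniformly continuous on $\Omega$. For small $\nu$, the input $\delta_{i+1}(x)$ is therefore $3\eta_i$-greedy for $\Phi_i$. Since $3\eta_i=\eta'_{i+1}$, Lemma 2 completes the induction. Condition (i) at $i=k$ is (18). $\square$

The optimal input advances the clock by one unit per step. Theorem 1 says that a whole policy iteration step may gain only $\chi$ units.

### C. The Lower Bound

**Theorem 2.** *Let Assumption 1 hold and let $2<\chi\le5/2$. There is $\varepsilon_\chi>0$ with the following property. For all $0<\varepsilon\le\varepsilon_\chi$, $0<\Delta t\le\Delta_0$ and $k\ge0$, there are a $C^\infty$ policy $u^{(0)}\in\mathfrak U_\varepsilon$, a unit vector $x_0$ and $\xi_0>0$ such that every run of Algorithm 1 with tolerance $\xi_0|x|^2$ satisfies*
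$$E(V^{(0)})\le C\varepsilon^2,\qquad V^{(k)}(x_0)-V^*(x_0)\ge C^{-1}\varepsilon^2\rho^{\chi k}.\tag{19}$$

**Proof.** Put $s=(\chi-2)/5$ and
$$\gamma=\frac{\varepsilon\|B\|}{2\lambda\|\Gamma\|},\qquad\text{so that}\qquad R=\frac{2\|\Gamma\|}{\varepsilon}.$$
By Lemma 1, $\gamma\asymp\varepsilon$. Thus $\gamma\le s^2/(10\sqrt m)$ for all $\varepsilon$ below some $\varepsilon_\chi\le\varepsilon_0/2$ that is independent of $\Delta t$.

Choose $\bar x$ along the longer of $\operatorname{Re}w$ and $\operatorname{Im}w$, with $\tau(\bar x)=2+\chi k+1/\lambda$. Then
$$|\bar x|^2\le2|w^*\bar x|^2=2\exp(2)R^2\rho^{-2-\chi k}.$$
Take $\Omega$ large enough to contain $\bar x$. Apply Theorem 1 with $\eta=1/(2\lambda)$, and put
$$u^{(0)}(x)=Kx+\Gamma\delta_*(x).$$
Since $|x|\ge R$ on the support of $\delta_*$, we have $u^{(0)}\in\mathfrak U_\varepsilon$. Lemma 1 gives the first bound in (19).

For a run of Algorithm 1, write
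$$u^{(i)}=Kx+\Gamma\delta_i,\qquad X_i(x)=[x,\delta_i(x)],\qquad e_i=V^{(i)}-V^*.$$
On $\Omega$ we have $e_0\le4N$, and $e_0=0$ where $\tau\le1$. By (3) and (4), $|\delta_i|^2\le e_i\le e_0$. These triples are therefore $\nu$-policies. By (2), each $\nu$-improves its predecessor if $\xi_0\max_\Omega|x|^2\le\nu$.

Now (18) gives $e_k(\bar x)\ge1/(2\lambda)$, and hence
$$\frac{e_k(\bar x)}{|\bar x|^2}\ge\frac{\varepsilon^2\rho^{2+\chi k}}{16\exp(2)\lambda\|\Gamma\|^2}\ge C^{-1}\varepsilon^2\rho^{\chi k}.\tag{20}$$
The problem, the class $\mathfrak U_\varepsilon$ and the tolerance are homogeneous. Replacing $u^{(0)}(x)$ by $u^{(0)}(|\bar x|x)/|\bar x|$ gives (19) at $x_0=\bar x/|\bar x|$. $\square$

Since $-\ln\rho\asymp\Delta t$, a fixed fraction of the initial error can survive $1/\Delta t$ iterations, however small $\Delta t$ is.

## IV. Value Iteration Based Q-learning

---
**Algorithm 2.** VIQL

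- *Step 1:* Choose an admissible policy $u^{(0)}$. Set $\tilde Q^{(0)}=Q_{u^{(0)}}$ and $i=1$.
- *Step 2:* Put $\tilde V^{(i)}(x)=\inf_\mu\tilde Q^{(i-1)}(x,\mu)$.
- *Step 3:* Put $\tilde Q^{(i)}(x,\mu)=\ell(x,\mu)+\tilde V^{(i)}(F(x,\mu))$.
- *Step 4:* Increase $i$ by one and return to Step 2.
---

Put $\tilde V^{(0)}=V_{u^{(0)}}$, and define the worst-case errors
$$\mathcal E_k^{\rm VI}=\sup E(\tilde V^{(k)}),\qquad\mathcal E_k^{\rm PI}=\lim_{\xi_0\downarrow0}\ \sup E(V^{(k)}).$$
Both suprema are over $u^{(0)}\in\mathfrak U_\varepsilon$. The second is also over runs with tolerance $\xi_0|x|^2$. Let $k_{\rm VI}(a)$ and $k_{\rm PI}(a)$ be the first indices at which these errors are at most $a$.

**Theorem 3.** *Let Assumption 1 hold, $0<\Delta t\le\Delta_0$ and $0<\varepsilon\le\varepsilon_{5/2}$. Then*

1. *uniformly in $\Delta t$, $\varepsilon$ and $0<a\le\varepsilon^2/C$,*
$$k_{\rm PI}(a)\asymp k_{\rm VI}(a)\asymp\frac1{\Delta t}\ln\frac{\varepsilon^2}a;$$
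2. *for fixed $\Delta t$ and $\varepsilon$,*
$$\limsup_{a\downarrow0}\frac{k_{\rm VI}(a)}{k_{\rm PI}(a)}\le2 .$$

**Proof.** 1) The function $\tilde V^{(k)}$ is the optimal $k$-step cost with terminal cost $V^{(0)}$. Using $\delta=0$ in (4) gives
$$\tilde V^{(k)}(x)-V^*(x)\le(V^{(0)}-V^*)(A^kx).$$
By Lemma 1,
$$\mathcal E_k^{\rm VI}\le C\varepsilon^2\|A^k\|_P^2\le C\varepsilon^2(1-\Delta t/C)^k.\tag{21}$$

Since $\xi_0|x|^2\le C\xi_0V^*(x)$, induction from (2) and (3) gives $V^{(k)}\le(1+C\xi_0)^k\tilde V^{(k)}$. Together with Theorem 2, this yields
$$C^{-1}\varepsilon^2\rho^{5k/2}\le\mathcal E_k^{\rm PI}\le\mathcal E_k^{\rm VI}.$$
Part 1 follows from (21) and $-\ln\rho\asymp\Delta t$.

2) We have $\|A^k\|_P^{2/k}\to\rho$. By (21),
$$k_{\rm VI}(a)\le(1+o(1))\frac{\ln a}{\ln\rho}.$$
For any $\chi\in(2,5/2]$, apply Theorem 2 with $\min\{\varepsilon,\varepsilon_\chi\}$ in place of $\varepsilon$. This gives
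$$k_{\rm PI}(a)\ge(1-o(1))\frac{\ln a}{\chi\ln\rho}.$$
Let $\chi\downarrow2$. $\square$

**Remark 2.** The comparison counts iterations only. A PIQL step includes an exact infinite-horizon policy evaluation, whereas a VIQL step is a single Bellman update. $\square$

## V. Q-learning for Nonlinear Systems

Return to (1), and let $\mathcal U$ be a compact neighborhood of the origin. Assume that
$$\begin{gathered}f(x,u)=A_cx+B_cu+o(|x|+|u|),\\ S(x)=x^TS_cx+o(|x|^2),\qquad W(u)=u^TW_cu+o(|u|^2),\end{gathered}\tag{22}$$
with matrices satisfying Assumption 1. The symbols $P$, $K$, $\Gamma$ and $\rho$ refer to this linear quadratic approximation.

**Theorem 4.** *Let $2<\chi\le5/2$, $0<\varepsilon\le\varepsilon_\chi$ and $0<\Delta t\le\Delta_0$. Let $\bar u$ be any admissible policy with $\bar u(x)=Kx+o(|x|)$. There are an admissible policy $u^{(0)}$ and a tolerance $\xi$, positive away from the origin, such that*

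1. *$|u^{(0)}(x)-\bar u(x)|\le\varepsilon|x|$, and $u^{(0)}=\bar u$ outside any prescribed neighborhood of the origin;*
2. *every run of Algorithm 1 satisfies*
$$E(V^{(k)})\ge C^{-1}\varepsilon^2\rho^{\chi k}\qquad\text{for all }k\ge0.$$

**Proof.** For each $k$, take $\Omega_k$, $\delta_{*,k}$, $\nu_k$ and $\bar x_k$ from the proof of Theorem 2, before the last rescaling. For a rapidly decreasing sequence $a_k>0$, put
$$u^{(0)}(x)=\bar u(x)+\sum_{k\ge0}a_k\Gamma\delta_{*,k}(x/a_k).$$
Choose the scales so that the supports are disjoint and $a_k\Omega_k$ misses all earlier supports. For small scales this policy is continuous, takes values in $\mathcal U$, and satisfies part 1.

By (22) and Gronwall's inequality, $F$ and $\ell$ differ from their linear quadratic counterparts by $o(|x|+|\mu|)$ and $o(|x|^2+|\mu|^2)$. Near the origin, $|u^{(0)}(x)-Kx|\le2\varepsilon|x|$. By Lemma 1, $x^TPx$ then decreases by at least $\ell/2$ per step. Hence
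$$V^{(0)}(x)\le2x^TPx\tag{23}$$
on an invariant ellipsoid that does not depend on the scales. We place all supports inside it. Outside it $u^{(0)}=\bar u$, so $u^{(0)}$ is admissible.

Next we show that
$$V^*(x)=x^TPx+o(|x|^2).\tag{24}$$
Summing the perturbed identity (4) along a trajectory of $\bar u$ gives the upper bound. For the lower bound, fix $\zeta>0$. On a neighborhood of $(0,0)$,
$$\ell\ge C^{-1}\Delta t(|x|^2+|\mu|^2),\qquad x^TPx-F^TPF\le(1+\zeta)\ell.\tag{25}$$
Along a trajectory of small total cost, all inputs are small, because $\ell\ge\Delta tW(\mu)$ and $\mathcal U$ is compact. If the initial state is also small, the first inequality in (25) shows inductively that the trajectory stays in this neighborhood and tends to zero. Summing the second inequality proves (24).

Fix $k$ and write $a=a_k$. Rescale a run by
$$u^{(i)}(ax)=a\big(Kx+\Gamma\delta_i(x)\big),\qquad X_i(x)=a^{-1}F(ax,u^{(i)}(ax)),$$
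$$e_i(x)=a^{-2}V^{(i)}(ax)-x^TPx .$$
Let $a_k$ tend to zero, and let all later supports shrink to the origin relative to $a_k$. Then $\delta_0\to\delta_{*,k}$ uniformly on $\Omega_k$. Also $e_0$ tends uniformly to the linear error $e_*$ of that policy. To see this, compare the first finitely many steps and bound the remaining cost by (23).

By (3) and (24), $-o(1)\le e_i\le e_0$ on bounded sets, uniformly over runs. By (23) and (25), the $\delta_i$ are bounded there. Thus (4) gives
$$X_i(x)=[x,\delta_i(x)]+o(1),\qquad e_i(x)=|\delta_i(x)|^2+e_i(X_i(x))+o(1).$$
It follows that $|\delta_i|^2\le4N+o(1)\le D^2$ on $\Omega_k$, and that $e_i=o(1)$ where $\tau\le1$. The rescaled triples are therefore $\nu_k$-policies for small enough scales.

If $\xi\le\nu_ka_k^2/2$ on $a_k\Omega_k$, then (2) and the same expansions show that each $\nu_k$-improves its predecessor. Theorem 1, (20) and (24) now give part 2 at the state $a_k\bar x_k$.

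For each $k$, these requirements only put upper bounds on $a_k$ and on the later scales. They can be met by choosing the scales successively. We also make the sets $a_k\Omega_k$ shrink to the origin. Each nonzero state then lies in finitely many of them, so $\xi$ can be chosen positive there. $\square$

Under these assumptions, neither further smoothness of the plant nor closeness of the initial policy in the sense of part 1 guarantees superlinear convergence of the relative error.

## VI. Examples

The construction uses very high frequencies and is not suited to simulation. We apply the theorems to two plants.

### A. Example 1: Linear F-16 Aircraft Plant

For the aircraft model in [2], $A_c$ is Hurwitz and
$$B_c=[0\ \ 0\ \ 1]^T,\qquad A_cB_c=[-0.00215\ \ {-0.17555}\ \ {-1}]^T .$$
Assumption 1 holds, so Theorems 2 and 3 apply for small $\Delta t$.

The experiment in [2] uses a quadratic basis, which keeps every improved policy linear. PIQL then reduces to Hewer's iteration [4]. Theorem 3 shows that the large speedup seen there is not guaranteed for general admissible policies, even on the same plant.

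### B. Example 2: Double Integrator

Let $\dot x_1=x_2$ and $\dot x_2=u$, with $S_c=I$ and $W_c=1$. The optimal continuous-time poles are $(-\sqrt3\pm\mathrm i)/2$, so $-\ln\rho=\sqrt3\,\Delta t+o(\Delta t)$. Letting first $a\to0$ and then $\Delta t\to0$, the proof of Theorem 3 gives
$$(1-o(1))\frac{\ln(1/a)}{2\sqrt3\,\Delta t}\le k_{\rm PI}(a)\le k_{\rm VI}(a)\le(1+o(1))\frac{\ln(1/a)}{\sqrt3\,\Delta t}.$$

## VII. Conclusions

We have determined the worst-case order of the number of PIQL iterations, over initial policies near the optimum, for every LQR problem satisfying Assumption 1. It is the same as for VIQL, and the asymptotic gain is at most a factor of two. The lower bound extends, in relative error, to nonlinear problems with such a linearization. A guarantee of quadratic or sampling-independent convergence on these plants must therefore restrict the policies further, for example through their derivatives or through the approximation space. We have not settled the fully actuated case, the case of uniformly bounded derivatives, or whether the factor two is sharp.

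## References

[1] C. J. C. H. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

[2] B. Luo, D. Liu, and T. Huang, "Q-learning for optimal control of continuous-time systems," arXiv:1410.2954, 2014.

[3] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

[4] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, pp. 382–384, 1971.

[5] M. L. Puterman and S. L. Brumelle, "On the convergence of policy iteration in stationary dynamic programming," *Math. Oper. Res.*, vol. 4, pp. 60–69, 1979.

[6] M. S. Santos and J. Rust, "Convergence properties of policy iteration," *SIAM J. Control Optim.*, vol. 42, pp. 2094–2115, 2004.

[7] O. Bokanowski, S. Maroso, and H. Zidani, "Some convergence results for Howard's algorithm," *SIAM J. Numer. Anal.*, vol. 47, pp. 3001–3026, 2009.

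[8] D. P. Bertsekas, *Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control*. Athena Scientific, 2022.

[9] A. Heydari, "Convergence analysis of policy iteration," arXiv:1505.05216, 2015.

[10] D. P. Bertsekas, "Value and policy iterations in optimal control and adaptive dynamic programming," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, pp. 500–509, 2017.

[11] W. Tang, H. V. Tran, and Y. P. Zhang, "Policy iteration for the deterministic control problems – a viscosity approach," arXiv:2301.00419, 2023.

[12] N. Cho and Y. Kim, "Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach," arXiv:2604.10191, 2026.

[13] M. Kim, Y. Kim, N. Cho, and Y. Kim, "Monotone neural policy iteration for high-dimensional first-order Hamilton–Jacobi–Bellman equations," arXiv:2605.07116, 2026.

[14] J. Fearnley, "Exponential lower bounds for policy iteration," in *Proc. ICALP*, pp. 551–562, 2010.

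[15] H. Zhong and Y. Ye, "Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy," arXiv:2609.40147, 2026.

[16] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, pp. 108–116, 1974.
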